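# Online Sparsifying Transform Learning: The Sharp Exponent of Error Amplification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under a nondegeneracy condition, online transform learning takes steps of size $O(1/t)$ on every stream, and approaches the stationary set on i.i.d. streams. We determine how far the first guarantee can be strengthened to a stability guarantee. Consider unit signals in $\mathbb R^n$, $n\ge3$, within $\epsilon$ of vectors that are $s$-sparse under an orthogonal transform, with nonzero coefficients bounded away from zero. Assume exact updates, a regularization weight of at least 2, a start within $\epsilon$ of the true transform, and a uniformly nonsingular running covariance. For $2\le s\le n-1$, the error after $t$ signals is $O(\epsilon t^{n/2-1})$ while this quantity is small, and the exponent is optimal. For $s=1$ the error stays $O(\epsilon)$. Each smaller exponent is reached by reordering a stream on which the algorithm otherwise converges. For i.i.d. signals near a suitable finite data set, the probability of losing the true transform before nondegeneracy fails is stretched exponential in $1/\epsilon$, with optimal worst-case exponent $2/(n-2)$. For $s=2$, we also give $O(n)$ noiseless, well-conditioned signals that turn an initial error of at most $16^{-n}$ into an absolute constant.**

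***Index Terms*—Sparsifying transforms, Online learning, Lower bounds, Stability, Persistent excitation, Data ordering.**

## I. Introduction

This paper studies the limits of the convergence theory of Ravishankar and Bresler [1] for the online algorithm of [2]. We work in a setting that favors the algorithm: a perfect sparsifying transform exists, and learning starts next to it. We first review what is known.

### A. Background and Contributions

The guarantees in [1] are of two kinds. Statements (i)–(iv) there require i.i.d. signals. They say that the objective converges, that accumulation points are stationary, and that coding each signal only once costs nothing in the limit. Statements (v)–(vii) bound successive differences on every stream satisfying a nondegeneracy assumption. Streams such as video are far from i.i.d., so one would like the second kind of guarantee to yield at least local stability.

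Several results suggest that it might. The convergence theory of online dictionary learning [3] extends to Markovian data [4]. Recurrent sampling suffices for methods that store and refresh one surrogate per data point [5]. Closest to our setting, Ravishankar, Ma, and Needell [6] prove that batch unitary transform learning converges locally under a spectral condition, with error proportional to the noise. Liang et al. [7] prove local recovery, for randomly generated codes, by an online method that recodes a window of signals. None of these results covers the algorithm of [1] on general ordered streams.

We show that local stability fails, and we measure the failure exactly. The worst-case amplification exponent is $n/2-1$ for every sparsity level $2\le s\le n-1$. For $8\times8$ patches it is 31. The examples attaining it in the limit satisfy the nondegeneracy assumption of [1] from a fixed time on, and every support in them is identified correctly. The same exponent controls the probability of failure for i.i.d. signals.

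Failures of other recursive methods are known. They can arise from feeding estimates back into a least squares recursion [8], from a changing preconditioner [9], or from data ordering [10]. Our contribution is the exact nonlinear growth law for transform learning. The upper bound adapts the determinant potential of least squares theory [11]. The determinant itself would give the exponent $(n-1)/2$. To remove the last $1/2$, we use the trace of the adjugate and an inequality that exploits the log-determinant regularizer. The ODE approximation [12] and the cone argument [14] are standard tools.

### B. Problem Formulation

The signals $y_t\in\mathbb R^n$ have unit norm. Let $H_s$ retain $s$ entries of largest magnitude, write $\lambda$ for the weight $\lambda_0$ of [1], and put $v(W)=\|W\|_F^2-\log|\det W|$. The loss, empirical cost, and surrogate cost are

$$u(y,W)=\|Wy-H_s(Wy)\|^2+\lambda v(W),\qquad g_t(W)=\frac1t\sum_{j\le t}u(y_j,W),$$

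$$\hat g_t(W)=\frac1t\sum_{j\le t}\|Wy_j-\hat x_j\|^2+\lambda v(W).$$

The codes $\hat x_j$ are $s$-sparse, so $\hat g_t\ge g_t$.

### C. Algorithm

At time $t$, the algorithm sets $\hat x_t=H_s(\hat W_{t-1}y_t)$ and then minimizes $\hat g_t$. Put

$$C_t=\sum_{j\le t}y_jy_j^T,\qquad L_t=(C_t/t+\lambda I)^{1/2},\qquad \Theta_t=\frac1t\sum_{j\le t}y_j\hat x_j^T.$$

Given an SVD $L_t^{-1}\Theta_t=A_t\Sigma_tB_t^T$, the global minimizer used in [1], [2] is

$$\hat W_t=\tfrac12B_t\big(\Sigma_t+(\Sigma_t^2+2\lambda I)^{1/2}\big)A_t^TL_t^{-1}.\tag{1}$$

Section II gives our notation and assumptions. Section III states the results, Section IV proves them, and Section V concludes.

## II. Notations and Assumptions

### A. Notations

Coordinates are numbered $0,\dots,d$, where $d=n-1$, and $e_i$ are the standard basis vectors. The projection onto the coordinates in $S$ is $P_S$. We use Euclidean and Frobenius norms, and the induced norms for linear maps on matrices. We write $X^{\rm sym}=(X+X^T)/2$. Positive constants $K,c$ may change from line to line, but never depend on $t$ or $\epsilon$.

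The target transform and the error are

$$W_*=I/\sqrt2,\qquad \Delta_t=\sqrt2\,\hat W_t-I.$$

Any other orthogonal sparsifier $U$ reduces to this case on replacing $y_t$ by $Uy_t$ and $W$ by $WU^T$. Since $W_*$ minimizes $v$, it minimizes $u(z,\cdot)$ for every $s$-sparse $z$, with value $g_*=\lambda v(W_*)$.

### B. Assumptions

Throughout, $n\ge3$ and $1\le s\le n-1$. As in the proofs of [1], we assume $\lambda\ge2$, unit signals (A1), and exact updates (A2).

We say that **A3 holds with gap $\eta$** at time $t$ if the singular values of $L_t^{-1}\Theta_t$ differ from one another, and from zero, by at least $\eta$. This is imposed for all $t>n$ in [1]. We use it from a fixed time $t_0$ on. Assumption **A4** of [1] says that the signals are i.i.d. with a density on the sphere. Our own assumptions are as follows.

**(B1) Nearly Sparse Signals.** Each $y_t$ is within $\epsilon$ of a unit vector $z_t$ with at most $s$ nonzero entries, each of magnitude at least $\beta>0$.

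**(B2) Accurate Start.** We have $\|\Delta_0\|\le\epsilon$. The first $t_0$ signals are coded with $\hat W_0$, and (1) is applied from time $t_0$ on.

**(B3) Persistent Excitation.** For some $m>0$, we have $C_t\succeq mtI$ for $t_0\le t\le T$.

A convention such as B2 is needed because the minimizer is not unique for $t<n$.

Assumption B3 is weaker than A3. Indeed, when $\|\hat W_0\|_2\le1$, all codes have norm at most one [1, Lemma 1]. For a unit vector $a$, A3 then gives $\eta\sqrt\lambda\le\|\Theta_t^Ta\|\le(a^TC_ta/t)^{1/2}$. Thus B3 holds with $m=\lambda\eta^2$.

### C. Expected Transform Learning Cost

A *data set* is a list of $N$ unit vectors, possibly repeated, each with exactly $s$ nonzero entries. Its expected cost $g$ is the average of $u(z,\cdot)$ over the list. Let $\bar C$ be the average of $zz^T$, and define

$$\bar{\mathcal H}X=X\bar C+\lambda(X+X^T),\qquad \bar{\mathcal G}X=\frac1N\sum_zP_{\operatorname{supp}z}Xzz^T.$$

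These maps are self-adjoint and positive semidefinite. Near $W_*$ the cost is smooth, and the quadratic term of $2g((I+X)/\sqrt2)$ is

$$\langle X,(\bar{\mathcal H}-\bar{\mathcal G})X\rangle=\frac1N\sum_z\|(I-P_{\operatorname{supp}z})Xz\|^2+2\lambda\|X^{\rm sym}\|^2.\tag{2}$$

We call the data set *regular* if $\bar C\succ0$ and (2) is positive definite. Then $W_*$ is a nondegenerate global minimizer of $g$.

Fix an integer $Q\ge2$ and a multiple $t_0$ of $N$. An *epoch* is an interval $(T,QT]$ with $T=Q^lt_0$, $l\ge0$, in which each list entry appears $(Q-1)T/N$ times. A *cyclic* epoch makes repeated passes through the list. A *grouped* epoch presents all copies of the first entry, then all copies of the second, and so on. The two differ only in order.

## III. Main Results

Our first result bounds the amplification on arbitrary streams.

**Theorem 1:** *Let $p=n/2-1$ if $s\ge2$, and $p=0$ if $s=1$. There are $K,c>0$, depending only on $n,\lambda,\beta,m$, such that B1–B3 and $\epsilon T^p\le c$ imply*

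$$\|\Delta_t\|\le K\epsilon t^p\qquad(t_0\le t\le T).$$

The main result shows that no smaller exponent is possible when $s\ge2$.

**Theorem 2:** *Let $2\le s\le n-1$ and $0<\gamma<n/2-1$. There are a regular data set, integers $Q,t_0$, and constants $r,\eta,c,K>0$ such that the following holds for all small $\epsilon>0$. Take $\hat W_0=W_*$ in B2. Begin with $t_0/N$ copies of the data set, suitably ordered, with the last signal suitably perturbed by at most $\epsilon$.*

*(a) If all epochs are noiseless and cyclic, then $\|\Delta_t\|\le K\epsilon$ for all $t\ge t_0$, and $\hat W_t\to W_*$.*

*(b) If all epochs are noiseless and grouped, there is $T\le K\epsilon^{-1/\gamma}$ such that*

$$\|\Delta_t\|\ge c\epsilon t^\gamma\quad(t_0\le t\le T),\qquad \|\Delta_T\|\ge r.$$

*(c) There is a sequence of cyclic and grouped epochs, with noise at most $\epsilon$ and tending to zero, for which $\hat W_t$ accumulates both at $W_*$ and at a nonstationary point of $g$. None of $\hat g_t(\hat W_t)$, $g_t(\hat W_t)$, $g(\hat W_t)$ converges, and*

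$$\limsup_{t\to\infty}\,[\hat g_t(\hat W_t)-g_t(\hat W_t)]>0.$$

*In each case, every support is identified correctly and A3 holds with gap $\eta$ for $t\ge t_0$ (up to time $T$ in (b)).*

Part (c) shows that Statements (i)–(iv) of [1] all fail without A4. This happens even though the empirical distribution equals that of the data set, up to vanishing noise, at the end of every epoch.

The exponent also has a meaning under A4. An *$\epsilon$-source* for a data set generates i.i.d. pairs $(z_t,y_t)$, where $z_t$ is a uniformly chosen list entry and $y_t$ is a unit vector within $\epsilon$ of it. Let $\mathcal F$ be the event that, for some $T\ge t_0$, A3 holds with gap $\eta$ throughout $[t_0,T]$ and $\|\Delta_T\|\ge r$.

**Theorem 3:** *Let $2\le s\le n-1$ and assume B2.*

*(a) For every regular data set and all $t_0,\eta,r>0$, there are $K,c>0$ such that every $\epsilon$-source with $\epsilon$ small satisfies*

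$$\mathbb P(\mathcal F)\le K\exp\big(-c\,\epsilon^{-2/(n-2)}\big).$$

*(b) For every $\alpha>2/(n-2)$, there are a regular data set and constants $t_0,\eta,r,K$ such that, for each small $\epsilon$, some $\epsilon$-source satisfying A4 has, with $\hat W_0=W_*$,*

$$\mathbb P(\mathcal F)\ge\exp(-K\epsilon^{-\alpha}).$$

The data sets in Theorem 2 are poorly conditioned, and its constants depend on $n$ and $\gamma$. The last result shows that amplification exponential in $n$ already occurs with absolute constants. It does not assert the singular value gaps of A3.

**Theorem 4:** *There is an absolute constant $r>0$ with the following property. For $s=2$ and every $n\ge3$, there are an initial transform and $T\le3\cdot10^4n$ noiseless signals, with $\beta=1/101$ and $t_0=n$, such that*

$$I\preceq C_t\preceq3\cdot10^4I\quad(n\le t\le T),\qquad \|\Delta_0\|\le16^{-n},\qquad\|\Delta_T\|\ge r.$$

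The examples alternate two kinds of signals. When row 0 of the transform is retained by thresholding, its error is copied into the stored code, and repetition gives that error a large weight in the surrogate. A later signal that discards row 0 exposes the error. The update then removes the residual partly by changing a lightly weighted entry of the row, creating a larger error there. This transfer can pass through $n-1$ coordinates in one epoch.

## IV. Proof of the Main Results

We proceed in the following order.

(i) Linearize the update and bound the linear recursion, proving Theorem 1.

(ii) Show that well-mixed streams are stable and that a grouped epoch acts nearly linearly.

(iii) Construct an expanding epoch, proving Theorem 2.

(iv) Deduce Theorem 3, and adapt the construction to prove Theorem 4.

Let $S_t$ be the set of $s$ indices retained at time $t$. Define

$$E_t=\sum_{j\le t}(\sqrt2\,\hat x_j-y_j)y_j^T,\qquad \xi_t=E_t/t,$$

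$$\mathcal H_tX=XC_t+\lambda t(X+X^T),\qquad \mathcal G_tX=P_{S_t}Xy_ty_t^T.$$

For $t>t_0$, the coding step gives

$$E_t=E_{t-1}+\mathcal G_t\Delta_{t-1}+J_t,\qquad J_t=-(I-P_{S_t})y_ty_t^T.\tag{3}$$

If $\|\Delta_{t-1}\|+\epsilon<\beta/2$, then $S_t\supseteq\operatorname{supp}z_t$, and so $\|J_t\|\le\|y_t-z_t\|$. In the same way, B2 gives $\|\xi_{t_0}\|\le2\epsilon$ for small $\epsilon$.

**Lemma 1:** *If $\nu I\preceq C_t\preceq\kappa\nu I$ with $\nu>0$, then*

$$\|\Delta_t\|\le2\|E_t\|/\nu,\qquad \|\Delta_t-\mathcal H_t^{-1}E_t\|\le6\kappa\|E_t\|^2/\nu^2.$$

*Proof:* Drop the subscripts and put $V=I+\Delta$. Up to an additive constant, $2t\hat g_t(V/\sqrt2)$ equals

$$\langle\Delta,\Delta C\rangle-2\langle\Delta,E\rangle+\lambda t\big(\|V\|^2-2\log|\det V|-n\big).$$

The last term is nonnegative, and the whole expression vanishes at $\Delta=0$. This proves the first bound.

Stationarity gives $\Delta C-E+\lambda t(V-V^{-T})=0$. Multiply on the left by $V^T$ and set $Z=\Delta^T\Delta/2$. The result is

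$$\mathcal H(\Delta+Z)=E+\Delta^TE-ZC.$$

Since $\mathcal H\succeq\nu I$, the first bound yields $\|\Delta-\mathcal H^{-1}E\|\le(4+2\kappa)\|E\|^2/\nu^2$. ■

With $\mathcal A_t=\mathcal G_t\mathcal H_{t-1}^{-1}$, equation (3) becomes

$$E_t=(I+\mathcal A_t)E_{t-1}+J_t+R_t,\tag{4}$$

where $R_t$ obeys the second bound of Lemma 1 at time $t-1$. Under B3 we have $mtI\preceq\mathcal H_t\preceq(1+2\lambda)tI$. Hence $\|R_t\|\le K\|\xi_{t-1}\|^2$, and $\|\Delta_t\|$ is comparable to $\|\xi_t\|$ whenever the latter is small.

Put $|E|_t^2=\langle E,\mathcal H_t^{-1}E\rangle$ and $\phi(C)=\det C\cdot\operatorname{tr}C^{-1}$. The next lemma holds for any choice of $S_t$.

**Lemma 2:** *If $C_{t-1}\succ0$ and $X=\mathcal H_{t-1}^{-1}E$, then*

$$|(I+\mathcal A_t)E|_t^2\le|E|_{t-1}^2+\|P_{S_t}Xy_t\|^2\le\frac{\phi(C_t)}{\phi(C_{t-1})}|E|_{t-1}^2.$$

*Proof:* For every matrix $Y$,

$$\langle(I+\mathcal A_t)E,Y\rangle=\langle\mathcal H_{t-1}X,Y\rangle+\langle P_{S_t}Xy_t,Yy_t\rangle.$$

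Also $\langle Y,\mathcal H_{t-1}Y\rangle+\|Yy_t\|^2\le\langle Y,\mathcal H_tY\rangle$. Cauchy–Schwarz and duality give the first inequality. The second follows from Lemma 6 in Appendix A, since $\operatorname{tr}C_{t-1}=t-1$ and $\lambda\ge1$. ■

*Proof of Theorem 1:* Let $\Phi(t,j)=(I+\mathcal A_t)\cdots(I+\mathcal A_{j+1})$. By B3, $n(mt)^{n-1}\le\phi(C_t)\le nt^{n-1}$. Lemma 2 and the bounds on $\mathcal H_t$ therefore give

$$\|\Phi(t,j)\|\le K(t/j)^{1+\theta}\tag{5}$$

with $\theta=n/2-1$.

If $s=1$ and the support $\{i\}$ is identified correctly, then for small $\epsilon$,

$$\|P_{S_t}Xy_t\|^2\le2X_{ii}^2+2\epsilon^2\|X\|^2\le\frac{1/\lambda+2\epsilon^2/m}{t-1}|E|_{t-1}^2\le\frac{3|E|_{t-1}^2}{4(t-1)}.$$

In this case (5) holds with $\theta=-1/8$. In both cases $p=\max(\theta,0)$.

Suppose inductively that $\|\xi_j\|\le K_0\epsilon j^p$ for $t_0\le j<t$. If $\epsilon T^p$ is small enough, all true supports through time $t$ are retained. By (4) and (5),

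$$\|\xi_t\|\le K\epsilon(t/t_0)^\theta+K\sum_{j=t_0+1}^t\Big(\frac tj\Big)^\theta\frac{\epsilon+\|\xi_{j-1}\|^2}{j}\le K_1\epsilon t^p+K_1K_0^2\epsilon^2t^{2p},$$

where $K_1\ge1$ does not depend on $K_0$. Taking $K_0=2K_1$ and $c\le K_0^{-2}$ small closes the induction. Thus

$$\|\xi_t\|\le K_0\epsilon t^p,\tag{6}$$

and Lemma 1 finishes the proof. ■

We next consider streams whose signals are noisy copies of entries of a fixed regular data set. Let $\pi_t$ be the empirical distribution of the list indices used through time $t$, and let $\pi$ be uniform.

**Lemma 3:** *For a regular data set, there are $\delta,K,T_*>0$ with the following property. Suppose that $T\ge\max(T_*,t_0)$, all noise is at most $\delta$, $\|\xi_T\|\le\delta$, and $\|\pi_t-\pi\|_1\le\delta$ for every $t\ge T$. If $\epsilon'\le\delta$ bounds the noise after time $T$, then*

$$\sup_{t\ge T}\,(\|\xi_t\|+\|\Delta_t\|)\le K(\|\xi_T\|+\epsilon').$$

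*If $\epsilon'=0$, then $\xi_t\to0$.*

*Proof:* For $t\ge T$, we have $C_t/t=\bar C+O(\delta)$ and $t\mathcal H_t^{-1}=\bar{\mathcal H}^{-1}+O(\delta)$. Let $|\cdot|$ be the norm of the inner product $\langle\cdot,\bar{\mathcal H}^{-1}\cdot\rangle$. In this inner product, $\mathcal B=I-\bar{\mathcal G}\bar{\mathcal H}^{-1}$ is self-adjoint. By regularity, its spectrum lies in $[a,1]$ for some $a>0$.

Fix a small $h>0$ and take $T_*\ge1/h$. Consider a block from $t$ to $t'=t+\lceil ht\rceil=(1+h')t$, so that $h\le h'\le2h$. Suppose that $\omega=|\xi_t|+\epsilon'$ is small. Induction using (3) and Lemma 1 shows that supports are correct and $\|E_j-E_t\|\le Kht\omega$ throughout the block. The hypothesis on $\pi_t$ gives

$$\sum_{t<j\le t'}\mathcal G_j=(t'-t)\bar{\mathcal G}+O(\delta t).$$

Summing (4) and dividing by $t'$, we obtain

$$\xi_{t'}=(I-h'\mathcal B)\xi_t+O\big((h^2+\delta+h\omega)\omega+h\epsilon'\big).$$

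Choose $h$ small and then $\delta\le h^2$ small. While $\omega$ is below a fixed threshold,

$$|\xi_{t'}|\le(1-ah/2)|\xi_t|+Kh\epsilon'.$$

Iteration keeps $|\xi_t|\le\max(|\xi_T|,2K\epsilon'/a)$ at block ends, so the threshold is never crossed if $\delta$ is small. Both claims follow. ■

A grouped epoch has a continuous model. Divide $[1,Q]$ into $N$ equal intervals, and let $z(\tau)$ and $S(\tau)$ be the corresponding list entries and supports. Put

$$C(\tau)=\bar C+\int_1^\tau zz^T,\qquad \mathcal H(\tau)X=XC(\tau)+\lambda\tau(X+X^T),$$

and consider the linear equation

$$\frac{dE}{d\tau}=P_{S(\tau)}\big(\mathcal H(\tau)^{-1}E\big)z(\tau)z(\tau)^T.\tag{7}$$

The *epoch map* $M$ sends $E(1)$ to $E(Q)/Q$.

**Lemma 4:** *Fix a regular data set. Suppose a noiseless grouped epoch starts at $T$, with $\pi_T=\pi$ and all earlier noise at most $\epsilon$. If $\omega=\|\xi_T\|+\epsilon+1/T$ is small, then throughout the epoch supports are correct and $c\|\xi_T\|\le\|\xi_t\|\le K\|\xi_T\|$. Moreover,*

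$$\|\xi_{QT}-M\xi_T\|\le K\omega\|\xi_T\|.$$

*Proof:* We have $C_t/T=C(t/T)+O(\epsilon)$. While $\xi_{t-1}$ is small, $J_t=0$ and $\|E_t-E_{t-1}\|\le K\|E_{t-1}\|/T$. There are $(Q-1)T$ steps, so induction proves the first assertions.

By (4), each update equals an Euler step of length $1/T$ for (7), with error $O(\omega\|E_T\|/T)$. Between grid points, $z$ and $S$ are constant and $\mathcal H^{-1}$ is Lipschitz. Hence the Euler step differs from the exact flow by $O(\|E_T\|/T^2)$. The propagators of (7) are bounded, and summing the errors proves the claim. ■

We now construct the data set.

**Lemma 5:** *Let $2\le s\le n-1$ and $0<\gamma<n/2-1$. There are $Q$, a regular data set, and $\rho>Q^\gamma$ such that:*

1. *$C(\tau)$ has simple spectrum for every $\tau\in[1,Q]$.*
2. *$M$ has no eigenvalue of modulus $\rho$.*
3. *If $\Pi$ is the spectral projection of $M$ for the eigenvalues of modulus greater than $\rho$, then $\Pi(e_0z_\circ^T)\ne0$ for some list entry $z_\circ\perp e_0$.*

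*Proof:* We first use an ideal list of pairs $(z,S)$ with $|S|=s$ and $\operatorname{supp}z\subseteq S$, and then perturb it.

*The ideal list.* Let $k\ge4$ be an integer and $Q=k^2$. For $1\le i\le d$, put

$$\sigma_i=k^{2(d-i)+1},\qquad f_i=\sigma_ie_i-\frac{\sigma_{i+1}}k e_{i+1},$$

where $\sigma_{d+1}=k\sigma_1$ and coordinate $d+1$ means coordinate 1. For $i=1,\dots,d$ in turn, the list contains two blocks:

- a *loading block* of $\sigma_i^2$ copies of $e_i$, with a set $S$ containing $0$ and $i$;
- a *transfer block* of $\|f_i\|^2$ copies of $f_i/\|f_i\|$, with a set $S$ containing $i$ and $i+1$ but not $0$.

The multiplicities are integers, and these sets exist because $2\le s\le d$. We have $NC(\tau)=0\oplus\Gamma(\tau)$, where

$$\Gamma=\sum_iw_i\sigma_i^2e_ie_i^T+\sum_iw_i'f_if_i^T.$$

The weights $w_1,w_1',\dots,w_d,w_d'$ rise from 1 to $Q$, one at a time and in this order. Thus $\Gamma$ is positive definite with nonpositive off-diagonal entries.

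Although $C(\tau)$ is singular, $\mathcal H(\tau)$ is positive definite. Indeed, a matrix in its kernel is skew-symmetric and vanishes on $e_0^\perp$, and so is zero. The epoch map is therefore defined.

*Growth.* Let $q\perp e_0$ and $a=N\Gamma^{-1}q$. Then

$$\mathcal H^{-1}(e_0q^T)=e_0a^T-ae_0^T.$$

Consequently (7) preserves the subspace $\mathcal V=\{e_0q^T:q\perp e_0\}$. In a transfer block, $q$ is constant. In loading block $i$, we have $dq/d\tau=a_ie_i$ and $d\Gamma/d\tau=Ne_ie_i^T$, so $a$ is constant. That block therefore acts by

$$q\longmapsto q+(Q-1)\sigma_i^2(\Gamma^{-1}q)_i\,e_i,\tag{8}$$

with $\Gamma$ evaluated at its start. By Fact 1 in Appendix B, these maps are entrywise nonnegative.

At the end of transfer block $i$, including $i=d$,

$$\Gamma_{ii}=(2Q+1)\sigma_i^2,\qquad\Gamma_{i+1,i+1}=3\sigma_{i+1}^2,\qquad\Gamma_{i,i+1}\le-k\sigma_i\sigma_{i+1}.$$

Fact 1 gives $(\Gamma^{-1})_{i+1,i}\ge1/(9k\sigma_i\sigma_{i+1})$. Since $\Gamma(Q)=Q\Gamma(1)$, it also gives $(\Gamma(1)^{-1})_{1d}\ge1/(9\sigma_1\sigma_d)$.

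Start with $q=\sigma_de_d$. By (8), the first loading block produces $q_1/\sigma_1\ge(Q-1)/9\ge k^2/10$. Each later one produces $q_{i+1}/\sigma_{i+1}\ge(k/10)\,q_i/\sigma_i$. After division by $Q$, the nonnegative matrix $M|_{\mathcal V}$ has $(d,d)$ entry at least

$$k^{d-1}10^{-d}=Q^{n/2-1}10^{-d}.\tag{9}$$

Its spectral radius is at least this large.

Choose $k$ so that (9) exceeds $Q^\gamma$. Choose $\rho$ strictly between these numbers and different from the modulus of every eigenvalue of $M$. Then $\Pi$ is nonzero on $\mathcal V$. The vectors $f_i$ span $e_0^\perp$, because their determinant is $(1-k^{1-d})\prod_{i\le d}\sigma_i\neq0$. Hence $\Pi(e_0f_i^T)\ne0$ for some $i$.

*Simple spectrum.* Let $D=\operatorname{diag}(w_i\sigma_i^2)$. The order of the blocks gives $w_i'\le w_i$ and $w_d'\le w_1$. Also $w_i'/Q\le w_{i+1}$ for $i<d$. Bounding each $f_if_i^T$ by twice its diagonal yields $D\preceq\Gamma\preceq5D$. The $i$th largest eigenvalue of $\Gamma$ thus lies in $[\sigma_i^2,5Q\sigma_i^2]$. These intervals are disjoint, since $\sigma_{i-1}^2=Q^2\sigma_i^2$. The remaining eigenvalue of $C(\tau)$ is zero, so its spectrum is simple.

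*Perturbation.* Replace each ideal entry $(z,S)$ by $L$ consecutive copies of a unit vector within $1/L$ of $z$ whose support is exactly $S$. Then append a fixed list containing, for every $s$-element set $S$, a basis of $\mathbb R^S$ made of unit vectors with support $S$.

The result is regular. Its vectors span $\mathbb R^n$. If (2) vanishes, then $X$ is skew-symmetric and $(I-P_S)XP_S=0$ for every $S$. Taking $j\in S$ and $i\notin S$ shows that $X_{ij}=0$ for all $i\ne j$.

As $L\to\infty$, the matrices $C(\tau)$ converge uniformly to the ideal ones. The coefficients of (7) stay bounded and converge almost everywhere. Thus $M$ converges, and so does $\Pi$. Properties 1–3 are open conditions, so they hold for large $L$. ■

*Proof of Theorem 2:* Fix the data set of Lemma 5. Fact 2 in Appendix B provides a norm $|\cdot|_*$ and an open cone $\mathcal K$ containing $e_0z_\circ^T$.

We first check A3. In either kind of epoch, $C_t/t$ is within $O(\epsilon+1/t)$ of the compact family $\{C(\tau)/\tau\}$, whose members are positive definite with simple spectrum. Moreover,

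$$L_t^{-1}\Theta_t=\frac1{\sqrt2}(C_t/t+\lambda I)^{-1/2}(C_t/t+\xi_t^T),$$

and $x\mapsto x/\sqrt{x+\lambda}$ is strictly increasing. So A3 holds with a fixed gap whenever $\epsilon$, $1/t_0$, and $\|\xi_t\|$ are small enough. Supports are then correct as well.

Below, $\|\xi_t\|$ always stays at most $K(r_1+\epsilon)$, with $K$ independent of a radius $r_1$ that we are free to choose. Choose $r_1$ small and $t_0$ large enough for the preceding paragraph and Lemmas 3 and 4 to apply. Require also that $W_*$ be the only stationary point of $g$ in a ball twice as large as one containing all these iterates.

Order the first $t_0$ signals so that $z_\circ$ comes last, and replace that copy by

$$z_\circ^\epsilon=\frac{z_\circ-\epsilon e_0}{\sqrt{1+\epsilon^2}}.$$

Then $E_{t_0}=\epsilon(e_0z_\circ^T+O(\epsilon))$, which lies in $\mathcal K$ for small $\epsilon$.

(a) In cyclic epochs, $\|\pi_t-\pi\|_1\le2N/t$. Apply Lemma 3 with $\epsilon'=0$.

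(b) By Lemma 4 and Fact 2, a grouped epoch starting with $\xi\in\mathcal K$ and $|\xi|_*\le r_1$ ends in $\mathcal K$. It multiplies $|\xi|_*$ by at least $\rho>Q^\gamma$. Let $T$ be the first epoch end with $|\xi_T|_*>r_1$. Lemma 4 gives

$$c\epsilon t^\gamma\le\|\xi_t\|\le Kr_1\qquad(t_0\le t\le T).$$

Since $\|\Delta_t\|$ and $\|\xi_t\|$ are comparable, all claims in (b) follow, with $r=cr_1$.

(c) Call the run of grouped epochs in (b) a *burst*. After the $l$th burst, use cyclic epochs. By Lemma 3, $\xi_t$ stays $O(r_1)$ and tends to zero if these epochs continue without noise. Also,

$$g_*\le g_t(\hat W_t)\le\hat g_t(\hat W_t)\le\hat g_t(W_*)=g_*+\frac1{2t}\sum_{j\le t}\|\sqrt2\,\hat x_j-y_j\|^2,$$

and the last average tends to zero.

Put $\epsilon_l=\epsilon/l$ and fix a small $h>0$. Continue until $\hat g_t(\hat W_t)\le g_*+1/l$, and until further noiseless cycling would keep $\|\xi_t\|\le h^2\epsilon_l$. In the next cyclic epoch $(T,QT]$, taken with $T\ge1/h$, replace one copy of $z_\circ$ by $z_\circ^{\epsilon_l}$ in each of the last $\lceil hT\rceil$ passes.

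During these passes, (3) gives $\|\xi_t\|=O(h\epsilon_l)$. The terms $\mathcal G_t\Delta_{t-1}$ therefore contribute $O(h^2T\epsilon_l)$ in total, as does the previous value of $E_t$. Hence

$$E_{QT}=\lceil hT\rceil\epsilon_l\big(e_0z_\circ^T+O(h+\epsilon_l)\big)\in\mathcal K$$

for small $h$ and $\epsilon$. We can now start another burst and repeat.

Along suitable times in the cyclic phases, $\hat W_t\to W_*$ and all three objectives tend to $g_*$. At burst ends $T$, we have $r\le\|\Delta_T\|\le Kr_1$. By regularity, both $g(\hat W_T)-g_*$ and $\|\nabla g(\hat W_T)\|$ are bounded away from zero. Since $\pi_T=\pi$ and the noise vanishes, $g_T\to g$ in $C^1$ near $W_*$. This gives the nonstationary accumulation point and the nonconvergence of the three objectives.

Finally, on a fixed ball around $W_*$, the function $\hat g_T-g_T$ is a nonnegative quadratic with uniformly bounded Hessian. Its gradient at $\hat W_T$ is $-\nabla g_T(\hat W_T)$, which is bounded away from zero. Its value there is therefore bounded away from zero too, since otherwise a short descent step would make it negative. ■

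*Proof of Theorem 3:* (a) Let $p=n/2-1$ and $T_1=\lfloor(c_1/\epsilon)^{1/p}\rfloor$, with $c_1$ small. Since A3 implies B3, Theorem 1 rules out $\|\Delta_T\|\ge r$ for $T\le T_1$ while A3 holds. On $\mathcal F$, A3 therefore holds through $T_1$, and (6) gives $\|\xi_{T_1}\|\le K_0c_1$.

If also $\|\pi_t-\pi\|_1\le\delta$ for all $t\ge T_1$, Lemma 3 keeps $\|\Delta_t\|<r$ forever. By Hoeffding's inequality for each list index,

$$\mathbb P(\mathcal F)\le\sum_{t\ge T_1}2Ne^{-2t\delta^2/N^2}\le Ke^{-cT_1}.$$

(b) Apply Theorem 2(b) with $\gamma=1/\alpha$ and noise $\epsilon/2$. This gives a sequence of length $T\le K\epsilon^{-\alpha}$. Along it, thresholding has no ties at the cutoff and $\Theta_t$ is nonsingular for $t\ge t_0$. Formula (1) is continuous at nonsingular $\Theta_t$. After halving $r$ and $\eta$, every sufficiently close sequence therefore belongs to $\mathcal F$.

Given a list entry $z$, draw $y$ from a smooth density on a sufficiently small cap around $z$. For the entry $z_\circ$, use instead an equal mixture of such densities around $z_\circ$ and $z_\circ^{\epsilon/2}$. This is an $\epsilon$-source satisfying A4. It follows the prescribed caps for $T$ steps with probability at least $(2N)^{-T}$. ■

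*Proof of Theorem 4:* All constants in this proof are absolute. Put $k=100$ and $\Delta_0=\epsilon e_0e_1^T$. The first $n$ signals are $e_0,\dots,e_d$, so $C_n=I$ and $E_n=\epsilon e_0e_1^T$.

Stages $j=1,\dots,d$ follow. Stage $j$ begins with $k^2+1$ transfer signals $(ke_{j-1}-e_j)/\sqrt{k^2+1}$, omitted when $j=1$. It ends with $k^2$ loading signals $e_j$. The total length is at most $3k^2n$. We have $C_t=1\oplus\Gamma_t$, where $\Gamma_t$ has nonpositive off-diagonal entries. Absolute row sums give $I\preceq C_t\preceq3k^2I$.

*A linear solution.* With $\mu_t=\lambda t/(1+\lambda t)$, direct substitution gives, for $q\perp e_0$,

$$\mathcal H_t^{-1}(e_0q^T)=e_0a^T-\mu_tae_0^T,\qquad a=(\Gamma_t+\mu_tI)^{-1}q.$$

Let $q_n=\epsilon e_1$ and $a_t=(\Gamma_t+\mu_tI)^{-1}q_t$. Keep $q_t=q_{t-1}$ at transfer steps, and set $q_t=q_{t-1}+(a_{t-1})_je_j$ when loading $e_j$. By Fact 1, $q_t\ge0$ entrywise. Put $F_t=e_0q_t^T$. Let $b_j$ be the $j$th entry of $q_t$ at the end of stage $j$, and let $b_0=\epsilon$.

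Suppose the loading of $e_j$ begins just after time $t'$, and put $\alpha_j=((\Gamma_{t'}+I)^{-1}q_{t'})_j$. For $l\ge0$,

$$(\Gamma_{t'}+I+le_je_j^T)^{-1}(q_{t'}+l\alpha_je_j)=(\Gamma_{t'}+I)^{-1}q_{t'}.$$

Since $\mu_t<1$, Fact 1 and induction show that $(a_{t'+l})_j\ge\alpha_j$ for $0\le l\le k^2$. Hence $b_j\ge k^2\alpha_j$.

We have $\alpha_1=\epsilon/2$. For $j\ge2$, the matrix $\Gamma_{t'}+I$ has diagonal entries at most $2k^2+3$ and $3$ at indices $j-1$ and $j$, with $-k$ between them. Fact 1 gives $\alpha_j\ge kb_{j-1}/(6k^2+9)$. Therefore

$$b_j\ge k^2\alpha_j\ge16b_{j-1}.\tag{10}$$

In particular, $\|q_t\|\le2b_j$ during stage $j$. Each step at most doubles $\|q_t\|$, and stages have bounded length. So $b_j\le Kb_{j-1}$ and $\alpha_j\ge cb_j$.

*The propagator.* The transfer signals of one stage multiply $\det C_t$ by at most 3, because just before them $\Gamma_t\succeq I+k^2e_{j-1}e_{j-1}^T$. The loading signals multiply it by at most $1+k^2$. Since $\operatorname{tr}C_t^{-1}$ decreases, one stage multiplies $\phi(C_t)$ by less than $174^2$.

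For $t'$ in stage $i$ and $t\ge t'$ in stage $j$, Lemma 2 now gives $|\Phi(t,t')E|_t\le174^{j-i+1}\|E\|$. Since $\|\mathcal A_{l+1}E'\|\le|E'|_l$, summing the increments of $\Phi(\cdot,t')E$ gives

$$\|\Phi(t,t')\|\le K\,174^{j-i}.\tag{11}$$

*The nonlinear run.* Choose $\epsilon$ so that $b_d=c_0$, where $c_0\le1/16$ is a small absolute constant. By (10), $\epsilon\le16^{-n}$. We claim that $\|E_t-F_t\|\le K_2b_j^2$ during stage $j$.

Assume this before time $t$, with $K_2c_0\le1$. Then $\|E_{t-1}\|\le3b_j$, and Lemma 1 gives

$$\Delta_{t-1}=\mathcal H_{t-1}^{-1}F_{t-1}+O((K_2+1)b_j^2).$$

For small $c_0$, a transfer step retains exactly its true support. At a loading step, entry $j$ of $(I+\Delta_{t-1})e_j$ is near 1. Entry 0 is at least $cb_j-O((K_2+1)b_j^2)$, and all others are $O((K_2+1)b_j^2)$. Thus $S_t=\{0,j\}$.

In either case, $J_t=0$ and $F_t=(I+\mathcal A_t)F_{t-1}$. By Lemma 1, each remainder in stage $i$ has norm at most $Kb_i^2$. Equations (4), (10), and (11) yield

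$$\|E_t-F_t\|\le K\sum_{i\le j}174^{j-i}b_i^2\le Kb_j^2\sum_{l\ge0}(174/256)^l.$$

The last constant does not depend on $K_2$. Choosing $K_2$ first and then $c_0$ closes the induction. At the final time, $\|\Delta_T\|\ge\alpha_d-Kc_0^2\ge cc_0-Kc_0^2$, which is a positive absolute constant. ■

## V. Conclusions

The pathwise $O(1/t)$ estimates for online transform learning cannot be upgraded to local stability. Under B1–B3, the optimal amplification exponent is $n/2-1$ for every $2\le s\le n-1$, while errors remain bounded for $s=1$. Independent sampling makes the harmful orderings rare, with a worst-case probability governed by the same exponent.

These results are local and concern the exact update. They do not describe where the iterates go after leaving the neighborhood of $W_*$, and they do not cover the approximate or forgetting-factor variants of [2].

## Appendix A: An Inequality for the Trace of the Adjugate

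**Lemma 6:** *Let $n\ge3$ and $C\succ0$. For every matrix $X$ and vector $y$,*

$$\|Xy\|^2\le\Big(\frac{\phi(C+yy^T)}{\phi(C)}-1\Big)\Big(\operatorname{tr}(XCX^T)+2\operatorname{tr}(C)\,\|X^{\rm sym}\|^2\Big).$$

*Proof:* The statement is invariant under orthogonal changes of basis. Number the coordinates $1,\dots,n$ here, and take $C=\operatorname{diag}(\nu_1\ge\dots\ge\nu_n)$. Let $D$ be diagonal with $1/D_{ii}=\sum_{j\ne i}1/\nu_j$. Since $\phi$ is the sum of the principal minors of order $n-1$, the matrix determinant lemma gives

$$\frac{\phi(C+yy^T)}{\phi(C)}-1=y^T(C+D)^{-1}y.$$

By Cauchy–Schwarz, it suffices to prove, for every unit $b_1$ and $a_1=X^Tb_1$, that

$$a_1^T(C+D)a_1\le\operatorname{tr}(XCX^T)+2\operatorname{tr}(C)\,\|X^{\rm sym}\|^2.\tag{12}$$

Let $D'=\operatorname{diag}(\nu_n,\dots,\nu_n,\nu_{n-1})$. Because $n\ge3$, we have $1/D_{ii}\ge1/D'_{ii}+1/\operatorname{tr}C$. Coordinatewise Cauchy–Schwarz gives, for every $\tilde a$,

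$$a_1^TDa_1\le\tilde a^TD'\tilde a+\operatorname{tr}(C)\,\|a_1-\tilde a\|^2.\tag{13}$$

For orthonormal $x,w$, we have $x_n^2+w_n^2\le1$, and hence

$$x^TD'x=\nu_n+(\nu_{n-1}-\nu_n)x_n^2\le\nu_{n-1}-(\nu_{n-1}-\nu_n)w_n^2\le w^TCw.\tag{14}$$

Choose a unit $b_2\perp b_1$ with $a_1\in\operatorname{span}(b_1,b_2)$. Put $a_2=X^Tb_2$, $x_{ij}=b_i^TXb_j$, and $\tilde a=x_{22}b_1-x_{21}b_2$. Then $\tilde a\perp a_2$ and $\|\tilde a\|\le\|a_2\|$. By (14), $\tilde a^TD'\tilde a\le a_2^TCa_2$. Also,

$$\|a_1-\tilde a\|^2=(x_{11}-x_{22})^2+(x_{12}+x_{21})^2\le2\|X^{\rm sym}\|^2.$$

Insert these bounds in (13), and use $a_1^TCa_1+a_2^TCa_2\le\operatorname{tr}(XCX^T)$. This proves (12). ■

## Appendix B: Useful Facts

**Fact 1:** *Let $B$ be symmetric positive definite with nonpositive off-diagonal entries. Then $B^{-1}$ is entrywise nonnegative, and*

$$(B^{-1})_{ij}\ge\frac{|B_{ij}|}{B_{ii}B_{jj}}\qquad(i\ne j).$$

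*Moreover, $(B+\mu I)^{-1}$ is entrywise nonincreasing in $\mu\ge0$.*

Nonnegativity is the classical theorem on Stieltjes matrices [13]. Write $B=D-J$, where $D$ is its diagonal. Applying $B^{-1}=D^{-1}+D^{-1}JB^{-1}$ twice gives the lower bound. The resolvent identity gives the monotonicity.

**Fact 2 (cone criterion, cf. [14]):** *Let $M$ be a linear map on a finite-dimensional real space with no eigenvalue of modulus $\rho>0$. Let $\Pi$ be its spectral projection for moduli greater than $\rho$, and suppose $\Pi x_0\ne0$. There are a norm $|\cdot|_*$, an open cone $\mathcal K\ni x_0$, and $\zeta>0$ such that*

$$x\in\mathcal K,\quad|x'-Mx|_*<\zeta|x|_*\quad\Longrightarrow\quad x'\in\mathcal K,\quad|x'|_*>\rho|x|_*.$$

To see this, choose norms in which $M$ expands the range of $\Pi$ by at least $\rho+\zeta$ and has norm at most $\rho-\zeta$ on its kernel. Put $|x|_*=\max(|\Pi x|,|(I-\Pi)x|)$ and $\mathcal K=\{x:|\Pi x|>|(I-\Pi)x|\}$, scaling the first norm so that $x_0\in\mathcal K$. The hypotheses then give $|\Pi x'|>\rho|x|_*>|(I-\Pi)x'|$.
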